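# Linear bilevel problems: A short proof of the genericity theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Still's genericity theorem for linear bilevel problems. For an open set of data of full measure, the feasible set is a finite union of non-degenerate faces whose dimension is the number of upper level variables. Moreover, the lower level problem never has two solutions, and the local minimizers are non-degenerate vertices with distinct values. The proof rests on one observation: generically, small changes of the data do not affect whether a linear system is solvable. It uses no multipliers, and no particular determinant has to be shown to be non-zero. It also applies when the constraint matrices are fixed and only the right-hand sides and objectives vary.

**Key words:** linear bilevel programming, genericity, non-degeneracy, local minimizers

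**Mathematics Subject Classification 2020:** 90C26, 90C31

## 1 Introduction

We consider the linear bilevel problem

$$\text{(LBL)}:\quad \min_{x,y}\ a^1x+b^1y\quad\text{s.t.}\quad A^1x+B^1y\le c^1\ \text{ and } y \text{ solves}$$

$$Q(x):\quad \min_y\ a^2x+b^2y\quad\text{s.t.}\quad A^2x+B^2y\le c^2 .$$

Here $x\in\mathbb R^n$ and $y\in\mathbb R^m$, and there are $k_1$ upper level and $k_2$ lower level constraints. Inner products are written by juxtaposition.

Still [8, Theorem 3] determined the structure of this problem for generic data. His proof, the only one of the full statement known to us, excludes the possible degeneracies one at a time. It sets up separate determinant conditions for vertices, for faces of positive dimension and for the lower level multipliers. It distinguishes the values of vertices by a polynomial built from adjugate matrices. It also uses the Kuhn-Tucker conditions, Carathéodory's theorem, and a structure theorem for the feasible set quoted from [6].

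Among related results, Birbil/Bouza/Frenk/Still [1] analyse the generic feasible set of linear equilibrium constrained problems. Nonlinear bilevel problems are studied by Jongen/Shikhman [4], for one upper level variable, and by Jiang/He/Hong/Zhang [3], with regard to lower level regularity. For single-level conic programs see the survey [2].

Our purpose is to simplify the proof of Still's theorem by reversing the order of the argument. We first choose a generic set on which the solvability of four types of linear systems is constant, without asking which of them are solvable. Since this set is open, each degeneracy is then ruled out by slightly moving one right-hand side or objective vector. Only linear algebra and Fubini's theorem are assumed.

The ingredients are classical. The rank of a polynomial matrix is well known to be generically constant, and zero sets of polynomials are also the starting point of [8]. Perturbations of right-hand sides and objectives are used for single-level problems by Spingarn/Rockafellar [7]. In place of multipliers we use the sign-splitting argument from Radon's proof of Helly's theorem [5].

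Section 2 fixes the notation and describes the feasible set of an arbitrary LBL-problem. Section 3 contains the theorem, its proof and the extension to fixed matrices.

## 2 Preliminary results

The notation follows [8]. Let $N=n+m$, $z=(x,y)$, $d^1=(a^1,b^1)$ and

$$A=\begin{pmatrix}A^1\\A^2\end{pmatrix},\qquad B=\begin{pmatrix}B^1\\B^2\end{pmatrix},\qquad c=\begin{pmatrix}c^1\\c^2\end{pmatrix},\qquad C=[A\ B].$$

The rows are indexed by $J=\{1,\dots,k_1+k_2\}$, and those of the lower level by $J^2\subset J$. A subscript $I\subset J$ selects the rows in $I$. We write

| | |
|---|---|
| $M_2(x)=\{y : A^2x+B^2y\le c^2\}$ | feasible set of $Q(x)$ |
| $S(x)$ | solution set of $Q(x)$ |
| $M_{\rm sem}=\{z : Cz\le c\}$ | semi-feasible polyhedron |
| $M=\{(x,y)\in M_{\rm sem} : y\in S(x)\}$ | feasible set of LBL |
| $J(z)=\{j\in J : C_jz=c_j\}$ | indices active at $z$ |
| $J^2(z)=J(z)\cap J^2$ | lower level indices active at $z$ |

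The *faces* of $M_{\rm sem}$ are the non-empty sets

$$f(I)=\{z\in M_{\rm sem} : C_Iz=c_I\},\qquad I\subset J.$$

If $J(z)=I$ for some $z\in f(I)$, then $f(I)$ has dimension $N-\operatorname{rank}C_I$. It is called *non-degenerate* if in addition $\operatorname{rank}C_I=|I|$.

A point $z\in M_{\rm sem}$ is a *vertex* if $\operatorname{rank}C_{J(z)}=N$. Likewise, $y\in M_2(x)$ is a vertex of $M_2(x)$ if $\operatorname{rank}B_{J^2(x,y)}=m$. A vertex is determined by its active indices, so each of these polyhedra has finitely many vertices.

Call a set $I\subset J^2$ *blocking* if there is no $\eta\in\mathbb R^m$ with

$$B_I\eta\le0,\qquad b^2\eta<0. \tag{1}$$

Every subset of $J^2$ that contains a blocking set is blocking. Below, "minimal" refers to inclusion. The first part of the next lemma is a form of the known fact that $M$ is a union of faces (cf. [6]). The second part is Radon's argument.

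**Lemma 1.** *Every LBL-problem has the following properties.*

(a) *A point $y\in M_2(x)$ solves $Q(x)$ if and only if $J^2(x,y)$ is blocking. Hence*

$$M=\bigcup\,\{f(I) : I \text{ is a minimal blocking set}\}. \tag{2}$$

(b) *A minimal blocking set has at most $m$ elements.*

*Proof.* (a) Put $I=J^2(x,y)$. If $\eta$ satisfies (1), then for small $t>0$ the point $y+t\eta$ lies in $M_2(x)$ and is better than $y$. Conversely, if $y'\in M_2(x)$ is better than $y$, then $\eta=y'-y$ satisfies (1). Thus $z\in M_{\rm sem}$ lies in $M$ exactly when $J^2(z)$ contains a minimal blocking set, which is (2).

(b) Let $I$ be a minimal blocking set. For each $i\in I$, minimality gives $\eta_i\in\mathbb R^m$ with $b^2\eta_i<0$ and $B_j\eta_i\le0$ for all $j\in I\setminus\{i\}$. If $|I|>m$, there is a relation $\sum_{i\in I}\alpha_i\eta_i=0$ with some $\alpha_i>0$. Put

$$\eta=\sum_{\alpha_i>0}\alpha_i\eta_i=\sum_{\alpha_i<0}|\alpha_i|\,\eta_i .$$

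The first sum shows that $b^2\eta<0$. Each $j\in I$ is absent from at least one of the two sums, so $B_j\eta\le0$. Hence $\eta$ satisfies (1), a contradiction. □

## 3 Genericity results for LBL

As in [8], a subset of $\mathbb R^K$ is *generic* if it is open and its complement has Lebesgue measure zero.

**Lemma 2.** *Consider finitely many linear systems $G(P)w=h(P)$ in unknowns $w$, where the entries of $G$ and $h$ are polynomials in $P\in\mathbb R^K$. There is a generic set $\mathscr V\subset\mathbb R^K$ such that each system is solvable either for all $P\in\mathscr V$ or for none.*

*Proof.* Take all minors of the augmented matrices $[G\ h]$, discard those that are the zero polynomial, and let $q$ be the product of the rest (an empty product is 1). Then $q\not\equiv0$, and $\mathscr V=\{P : q(P)\ne0\}$ is open. The same minors vanish at every point of $\mathscr V$. So for each system the ranks of $G$ and $[G\ h]$ are constant on $\mathscr V$, and the system is solvable exactly when they agree.

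The zero set of a polynomial $q\not\equiv0$ has measure zero, by induction on $K$. For $K=1$ it is finite. For $K>1$, view $q$ as a polynomial in the last variable. One of its coefficients is a non-zero polynomial in the other variables. For almost all values of these variables, $q$ therefore has finitely many roots, and Fubini's theorem applies. □

Now fix the size $p=(n,m,k_1,k_2)$. We identify a problem with its data $P=(A,B,c,a^1,b^1,a^2,b^2)$, so that the problems of this size form a space $\mathscr P_p\equiv\mathbb R^K$.

**Theorem 1** (Still [8, Theorem 3]). *There is a generic set $\mathscr V\subset\mathscr P_p$ such that every $P\in\mathscr V$ has the following properties.*

(a) *Every face of $M_{\rm sem}$, and in particular every vertex, is non-degenerate.*

(b) *For every $x\in\mathbb R^n$ for which $Q(x)$ has a solution, this solution is unique and is a vertex of $M_2(x)$.*

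(c) *There are finitely many local minimizers. Each is locally unique (isolated and strict) and is a non-degenerate vertex of $M_{\rm sem}$, and no two have the same value. In particular there is at most one global minimizer. There is exactly one if $M\neq\emptyset$ and $d^1z$ is bounded below on $M$.*

(d) *The feasible set $M$ is a finite, possibly empty, union of non-degenerate $n$-dimensional faces of $M_{\rm sem}$.*

The condition for existence in (c) is not written out in the statement in [8]. It is clearly necessary, and Remark 1 shows that genericity does not imply it.

*Proof.* Let $\mathscr V$ be the set given by Lemma 2 for the following systems, where $I,L$ run through the subsets of $J$ and the unknowns are $z,z',\xi\in\mathbb R^N$ and $\eta\in\mathbb R^m$:

$$C_Iz=c_I; \tag{3}$$

$$B_I\eta=0,\quad b^2\eta=-1; \tag{4}$$

$$C_I\xi=0,\quad d^1\xi=-1; \tag{5}$$

$$C_Iz=c_I,\quad C_Lz'=c_L,\quad d^1(z-z')=0. \tag{6}$$

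Fix $P\in\mathscr V$. Because $\mathscr V$ is open, *a sufficiently small change of $P$ does not affect the solvability of any of these systems.* This has three consequences.

(i) *If (3) is solvable, then $\operatorname{rank}C_I=|I|$.* Indeed, (3) stays solvable when $c_I$ is moved slightly. So the range of $C_I$ contains a neighbourhood of $c_I$ and is all of $\mathbb R^{|I|}$.

(ii) *If $\operatorname{rank}B_I<m$, then (4) is solvable. If $\operatorname{rank}C_I<N$, then (5) is solvable.* Take $\eta\ne0$ with $B_I\eta=0$. An arbitrarily small change of $b^2$ makes $b^2\eta\ne0$, and then a multiple of $\eta$ solves (4). So (4) was solvable before the change. The same argument with $C_I$ and $d^1$ applies to (5).

(iii) *Different vertices of $M_{\rm sem}$ have different values $d^1z$.* Suppose two vertices $z\neq z'$ have the same value. They solve (6) with $I=J(z)$ and $L=J(z')$, and no other pair satisfies its first two equations. An arbitrarily small change of $d^1$ makes $d^1(z-z')\ne0$ and thus makes (6) unsolvable, a contradiction.

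We now read off the four assertions.

(a) Let $z\in f(I)$. By (i) the rows of $C_{J(z)}$ are independent. So, as in [8], we can choose $\xi$ with $C_I\xi=0$ and $C_j\xi=-1$ for $j\in J(z)\setminus I$. For small $t>0$ the point $z+t\xi$ lies in $f(I)$ and has active set exactly $I$. Hence $f(I)$ is non-degenerate of dimension $N-|I|$.

(b) A solution of (4) satisfies (1). So (ii) gives

$$\operatorname{rank}B_I=m\quad\text{for every blocking set } I. \tag{7}$$

By Lemma 1(a), every point of $S(x)$ is therefore a vertex of $M_2(x)$. Thus the convex set $S(x)$ is finite and has at most one element.

(c) Suppose $z\in M$ is not a vertex of $M_{\rm sem}$. By (ii), system (5) with $I=J(z)$ has a solution $\xi$. For small $t>0$ the point $z+t\xi$ has value $d^1z-t$ and lies in $f(J(z))$, which is contained in $M$ by (2). So $z$ is not a local minimizer.

The local minimizers are therefore vertices. They are finite in number, hence isolated. They are non-degenerate by (a) and have different values by (iii). They are strict, since a sufficiently close feasible point of the same value would be another local minimizer.

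Finally, let $M\ne\emptyset$ and let $d^1z$ be bounded below on $M$. Then the ray $z+t\xi$ above must leave $f(J(z))$, and at its last point in this face a further constraint is active. Repeating this step at most $|J|$ times leads from any point of $M$ to a vertex in $M$ of no larger value. So the best of the finitely many vertices in $M$ is a global minimizer.

(d) By Lemma 1(b) and (7), every minimal blocking set has exactly $m$ elements. By the proof of (a), each non-empty set $f(I)$ in (2) is then a non-degenerate face of dimension $N-m=n$. □

**Remark 1.** Take $n=m=k_1=k_2=1$ and the problem

$$\min_{x,y}\ x\quad\text{s.t.}\quad x\le0,\quad y\text{ solves }\ \min_y\,\{y : -y\le0\}.$$

For all nearby data, the lower level solution is an affine function of $x$ with slope close to 0. So $M$ is a half-line along which $x$ and the objective tend to $-\infty$. Every generic set meets this neighbourhood and hence contains problems without a global minimizer.

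The proof of Theorem 1 never moves the constraint matrices. It therefore also covers problems with prescribed structure, such as sparse or network matrices, which may form a null set in $\mathscr P_p$.

**Corollary 1.** *Fix some or all entries of $A$ and $B$ at arbitrary values. Then (a)–(d) of Theorem 1 hold on a generic subset of the space of the remaining data.*

*Proof.* The coefficients of (3)–(6) are polynomials in the remaining data, so Lemma 2 applies in that space. Steps (i)–(iii) move only $c$, $b^2$ and $d^1$, which are still free. The rest of the proof is unchanged. □

## References

[1] Birbil Şİ, Bouza G, Frenk JBG, Still G (2006) Equilibrium constrained optimization problems. European J. Oper. Res. 169(3):1108–1127

[2] Dür M, Jargalsaikhan B, Still G (2017) Genericity results in linear conic programming – a tour d'horizon. Math. Oper. Res. 42:77–94

[3] Jiang X, He C, Hong M, Zhang S (2026) On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409

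[4] Jongen HTh, Shikhman V (2012) Bilevel optimization: on the structure of the feasible set. Math. Program. 136(1):65–89

[5] Radon J (1921) Mengen konvexer Körper, die einen gemeinsamen Punkt enthalten. Math. Ann. 83:113–115

[6] Shimizu K, Ishizuka Y, Bard JF (1997) Nondifferentiable and two-level mathematical programming. Kluwer, Boston

[7] Spingarn JE, Rockafellar RT (1979) The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. 4:425–430

[8] Still G (2002) Linear bilevel problems: Genericity results and an efficient method for computing local minima. Math. Meth. Oper. Res. 55:383–400
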